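# Local Maxima in the Likelihood of a Stochastic Integrate-and-Fire Neural Encoding Model

Claude

*Autonomous unpublished manuscript*

We revisit the theorem of Paninski, Pillow and Simoncelli (2004) that the likelihood of a noisy, leaky integrate-and-fire neuron has no non-global local maxima, whatever the data. As stated, with the leak conductance among the free parameters, the theorem is false. In continuous time we construct spike trains and two-dimensional stimuli whose likelihood has as many local maxima of different heights as we please. In discrete time, with no post-spike current, three interspike intervals and a scalar stimulus already give a counterexample. We also give a short, self-contained proof of the part that is true: for fixed leak conductance and inputs of locally bounded variation, the log-likelihood is concave in all the remaining parameters.

## 1 Introduction

A model of neural encoding is much easier to use when its likelihood can be maximized by local ascent. For integrate-and-fire models this is a delicate matter, since extracellular recordings leave the voltage hidden and the likelihood is an integral over voltage paths.

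Paninski, Pillow and Simoncelli (2004), hereafter PPS, studied a linear filter followed by a noisy, leaky integrator (the L-NLIF model). Their Theorem 1 asserts that, for any data, the likelihood has no non-global local extrema in the filter, leak conductance, leak potential, reset potential and post-spike current jointly. The result has since served as a guarantee for fitting the model (Wu et al., 2018) and as a starting point for work on richer models (Dong et al., 2011).

Our aim was a simpler proof of this theorem. **No proof at full strength is possible, because the statement is false.** We prove instead that it holds when one parameter, the leak conductance, is fixed (Theorem 1), and that it fails in both continuous and discrete time when that parameter is free (Theorems 2 and 3). The positive result is weaker than the claim of PPS. Its proof reduces to the fact that averaging two intervals averages their lengths, and it assumes no theorem on log-concave measures.

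## 2 The Model

Between spikes at times $t_{i-1}$ and $t_i$, the voltage obeys

$$dV=\Big(-g(V-V_{leak})+\vec k\cdot\vec x(t)+I_{hist}(t)\Big)dt+dW,\qquad I_{hist}(t)=\sum_{j<i}h(t-t_j),\tag{1}$$

where $W$ is standard Brownian motion and $g>0$. When $V$ reaches 1, a spike occurs and $V$ is reset to $V_{reset}<1$. The waveform $h$ has coefficients $\vec h$ in a fixed finite basis of functions on $[0,\infty)$, linearly independent modulo null sets. An empty basis gives $h=0$. Throughout, the stimulus $\vec x$ and the basis functions are right-continuous and of locally bounded variation; step functions and smooth functions both qualify.

It is convenient to work with the distance to threshold, $U=1-V$, and to put

$$u=1-V_{reset}>0,\qquad b=g(1-V_{leak}),\qquad \beta=(u,b,\vec h,\vec k).$$

The pair $(g,\beta)$ is a smooth relabelling of the parameters, affine when $g$ is fixed.

Consider one interspike interval, of length $T$, with time measured from its start. Write $a(t)=b-\vec k\cdot\vec x(t)-I_{hist}(t)$. Without the reset, equation (1) has the solution $e^{gt}U(t)=c(t)-Y(t)$, where

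$$c(t)=u+\int_0^te^{gs}a(s)\,ds,\qquad Y(t)=\int_0^te^{gs}\,dW(s).\tag{2}$$

The process $Y$ is a Brownian motion run on the clock $v(t)=\int_0^te^{2gs}ds$, and the next spike comes at the first time $\tau$ at which $Y$ meets $c$. For fixed $g$, the boundary $c$ is linear in $\beta$ and the law of $Y$ does not depend on $\beta$.

## 3 The Estimation Problem

PPS use two forms of the likelihood, and we treat both. Let $T_i=t_i-t_{i-1}$, and let $f_i$ be the continuous density of $\tau$ on the $i$th interval (see Appendix B). The continuous-time likelihood is

$$L(g,\beta)=\prod_i f_i(T_i).\tag{3}$$

If the spike times lie on a grid of step $\Delta$ and the threshold is checked only on that grid, the likelihood is a product of Gaussian orthant probabilities:

$$L_\Delta(g,\beta)=\prod_i\Pr\Big(Y(j\Delta)<c_i(j\Delta)\ \text{for }0<j<T_i/\Delta;\ \ Y(T_i)\ge c_i(T_i)\Big).\tag{4}$$

**Theorem 1.** *Fix $g>0$. For any data as in section 2, $\log L$ and $\log L_\Delta$ are concave in $(\vec k,V_{leak},V_{reset},\vec h)$. In particular, with $g$ fixed, every local maximum is global and the maximizers form a convex set.*

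The proof (Appendix A) notes that each factor in (4) is a Gaussian distribution function evaluated at a linear function of $\beta$, and that each factor in (3) is a limit of multiples of such functions. The next two results show that $g$ cannot be released.

**Theorem 2.** *Fix any basis for $h$, and any disjoint compact intervals $J_1,\dots,J_M\subset(0,\infty)$ of positive length, with $M\ge2$. There are a finite spike train and a two-dimensional piecewise constant stimulus for which $L$ attains its maximum over each set $\{g\in J_j\}$ at an interior point, and these $M$ maxima are strictly increasing in $j$. Thus $L$ has at least $M-1$ non-global local maxima.*

**Theorem 3.** *Let $h=0$ and let $\Delta>0$ be arbitrary. There are a scalar stimulus and a spike train with three interspike intervals for which $L_\Delta$ has a non-global local maximum in $(\vec k,g,V_{leak},V_{reset})$.*

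The proofs are in Appendices C and D. Since local maxima survive any homeomorphism of the parameter space, no relabelling makes these likelihoods log-concave.

In their footnote 2, PPS phrase their conclusion for smooth functions as follows: the critical set is connected and, if nonempty, contains a global extremum. By Sard's theorem a $C^\infty$ function is constant on a connected set of critical points, so our examples contradict this version too.

## 4 The Role of the Leak

### 4.1 The gap in the original argument

The proof in PPS discretizes time and sets $\alpha=e^{-g\Delta}$. Its last step asserts that the set of pairs (parameters, noise path) consistent with the spikes is convex. But $\alpha$ multiplies the voltage, so the constraints are not jointly linear.

For instance, take zero reset, zero currents and a spike at the second step. Then $V_1=N_1$ and $V_2=\alpha N_1+N_2$, and the constraints are $V_1<1\le V_2$. They hold at

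$$(\alpha,N_1,N_2)=(\tfrac34,0,1)\qquad\text{and}\qquad(\tfrac14,-4,2),$$

whereas $V_2=\frac12$ at the midpoint. For fixed $\alpha$ the set is convex, and this part of the original argument is sound.

### 4.2 Where the extra maxima come from

Suppose that two interspike intervals have the same length, and that their stimuli differ only by a waveform $\psi$. A large filter gain makes spike timing precise, which raises the likelihood as long as the model predicts equal lengths. This requires the integrator to be nearly blind to $\psi$; that is, $\varphi(g)=\int e^{gs}\psi(s)\,ds$ must be small.

The tolerable gain is of order $1/\varphi(g)$, and each of the two intervals contributes a density of that order. Appendix C makes this exact up to constants: for the data constructed there,

$$\max_\beta L(g,\beta)\asymp\varphi(g)^{-2}$$

on a given compact range of $g$. We are free to choose $\psi$ so that $\varphi$ nearly vanishes at several places.

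## 5 Extensions

Theorem 1 does not depend on how the coordinates of $\vec x$ were obtained. They may include nonlinear features of the stimulus or filtered spike trains of other cells, subject to the assumptions of section 2. A concave penalty on $\beta$ may also be added to the log-likelihood. For fixed $g$, then, these extensions proposed by PPS remain valid.

## 6 Discussion

The L-NLIF model remains tractable, with one qualification. Each value of the profile likelihood $\sup_\beta L(g,\beta)$ comes from a concave maximization, but the remaining one-dimensional search over $g$ must be global. Our examples are designed ones, and we make no claim about how often multiple peaks occur in recorded data.

The idea of applying log-concavity to this likelihood is due to PPS (see also Pillow et al., 2004), and the inequality behind it is due to Prékopa (1973). Lemma 1 below is his theorem for one variable of integration. Its proof is the classical level-set argument; see Brascamp and Lieb (1976) and, for a review, Saumard and Wellner (2014). We claim no novelty for these ingredients. Appendix A strips the argument to what is needed, includes the inequality that PPS cite, and supplies the passage from probabilities to spike-time densities. Monasson and Cocco (2011) use a related concavity, in currents and couplings at fixed leak, in the weak-noise limit.

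The density formula in Appendix B adapts the representation of Ichiba and Kardaras (2011) to time-dependent input. Comparing a curved boundary with a straight one, as in Appendix C, is also a standard device (Lerche, 1986). We know of no earlier counterexample to the theorem of PPS.

## Appendix A: Proof of Theorem 1

A function $F\ge0$ is log-concave if $F((1-\lambda)y_0+\lambda y_1)\ge F(y_0)^{1-\lambda}F(y_1)^\lambda$ for $0<\lambda<1$. Products, affine substitutions and pointwise limits preserve this property.

**Lemma 1.** *If $F(z,y)$ is bounded and log-concave on $\mathbb R\times\mathbb R^q$, and integrable in $z$, then $\int F(z,y)\,dz$ is log-concave in $y$.*

*Proof.* Put $y_\lambda=(1-\lambda)y_0+\lambda y_1$ and $F_\lambda=F(\cdot,y_\lambda)$. We may assume that $s_0=\sup F_0$ and $s_1=\sup F_1$ are positive. Let $s=s_0^{1-\lambda}s_1^\lambda$. For $0<r<1$, the sets $I_0=\{F_0>rs_0\}$ and $I_1=\{F_1>rs_1\}$ are nonempty intervals. The set $\{F_\lambda>rs\}$ contains $(1-\lambda)I_0+\lambda I_1$, whose length is $(1-\lambda)|I_0|+\lambda|I_1|$. Integrating over $r$ gives

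$$\frac{\int F_\lambda}{s}\ \ge\ (1-\lambda)\frac{\int F_0}{s_0}+\lambda\frac{\int F_1}{s_1}\ \ge\ \frac{(\int F_0)^{1-\lambda}(\int F_1)^\lambda}{s}.\qquad\square$$

*Proof of the theorem.* A Gaussian vector with density $p$ on $\mathbb R^N$ has distribution function

$$G(y)=\int p(y-z)\,1\{z_1,\dots,z_N\ge0\}\,dz.$$

The integrand is log-concave in $(z,y)$, and each partial integral is bounded by a marginal of $p$. Applying Lemma 1 to one coordinate at a time shows that $G$ is log-concave.

For times $0<r_1<\dots<r_{N-1}<T$, take the vector $(Y(r_1),\dots,Y(r_{N-1}),-Y(T))$, whose law does not depend on $\beta$. Since $c$ is linear in $\beta$, for every $\eta\ge0$ the probability

$$\Pr\big(Y(r_j)\le c(r_j)-\eta\ \text{for all }j;\ \ Y(T)\ge c(T)\big)=G\big(c(r_1)-\eta,\dots,c(r_{N-1})-\eta,-c(T)\big)$$

is log-concave in $\beta$. Taking $\eta=0$ proves the result for $L_\Delta$.

For $L$, let the $r_j$ run through the dyadic partitions of $[0,T-\delta]$, and then let $\eta\downarrow0$. By continuity of paths, the limit is the probability of

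$$E_\delta=\{Y<c\text{ on }[0,T-\delta],\ \ Y(T)\ge c(T)\},$$

which is therefore log-concave in $\beta$. The strong Markov property gives

$$\Pr(E_\delta)=\int_{T-\delta}^Tf(s)\,\Pr\big(Y(T)-Y(s)\ge c(T)-c(s)\big)\,ds.$$

Here $c(T)-c(s)=O(T-s)$, while $Y(T)-Y(s)$ is a centered Gaussian with standard deviation at least $\sqrt{T-s}$. The inner probability thus tends to $\frac12$ uniformly as $\delta\downarrow0$. Since $f$ is continuous,

$$f(T)=\lim_{\delta\downarrow0}\frac2\delta\Pr(E_\delta).\tag{5}$$

Hence $f(T)$ is log-concave in $\beta$, and so is the product (3). $\square$

## Appendix B: The interspike interval density

**Lemma 2.** *The time $\tau$ has a density $f(T)$ that is positive and jointly continuous in $(T,g,\beta)$ for $T,u>0$. It extends continuously to $u=0$, where it vanishes.*

*Proof.* We use two standard facts about a Brownian motion $X$ started at $u>0$ (Revuz and Yor, 1999; see the proof of Proposition 1.3 in Ichiba and Kardaras, 2011). Its first zero has density $u(2\pi T^3)^{-1/2}e^{-u^2/2T}$. Given that this zero is at $T$, the path has the law of

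$$R(t)=\big|(1-t/T)\,u\,\vec e+\sqrt T\,B(t/T)\big|,\qquad0\le t\le T,$$

where $\vec e$ is a unit vector and $B$ is a standard three-dimensional Brownian bridge.

By Girsanov's theorem, the law of $U$ up to its first zero is obtained from that of $X$ by the weight

$$\exp\Big(\int_0^\tau(a-gX)\,dX-\frac12\int_0^\tau(a-gX)^2dt\Big).$$

Now $\int_0^\tau X\,dX=-(u^2+\tau)/2$ and $\int_0^\tau a\,dX=-a(0)u-\int_{(0,\tau]}X\,da$. Therefore

$$f(T)=\frac{u\,e^{-u^2/2T+g(u^2+T)/2-a(0)u}}{\sqrt{2\pi T^3}}\ \mathbb E\exp\Big(-\int_{(0,T]}R\,da-\frac12\int_0^T(a-gR)^2dt\Big).\tag{6}$$

The exponent inside the expectation is continuous in $(T,g,\beta)$, even at a jump of $a$, because $R(T)=0$. Locally in these variables it is at most a constant times $1+\max|B|$, which has all exponential moments. Dominated convergence finishes the proof. $\square$

## Appendix C: Proof of Theorem 2

Let $J\subset(0,\infty)$ be a compact interval containing every $J_j$. All estimates below are uniform over $g\in J$. The letter $C$ denotes positive constants that may depend on the $J_j$, the basis and the spike times, but not on $\beta$ or on the quantities $\lambda,\psi,\varepsilon$ introduced below.

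### C.1 Two bounds on the density

Write $m=c(T)$ and $S=v(T)$, and let $\mathcal N_S$ be the centered Gaussian density of variance $S$. Standard Brownian motion first meets the line $A-\lambda s$, with $A>0$, at time $S$ with density $(A/S)\mathcal N_S(A-\lambda S)$. This is the Bachelier–Lévy formula (Lerche, 1986). So for the boundary $c(t)=m+\lambda(S-v(t))$, with $c(0)>0$,

$$f(T)=e^{2gT}\,(m/S+\lambda)\,\mathcal N_S(m).\tag{7}$$

By (5), raising the boundary while keeping its endpoint $m$ fixed can only increase $f(T)$. Equation (2) gives $c(t)\le m+\|a\|_\infty(S-v(t))$ on $[0,T]$, and hence

$$f(T)\le C\,(|m|+\|a\|_\infty)\,e^{-m^2/C}.\tag{8}$$

For a lower bound, suppose that $T=2$ and $0\le m\le1$, that $c\ge1$ on $[0,1]$, and that $c(t)\ge m+\lambda(S-v(t))$ on $[1,2]$ for some $\lambda>0$. We claim that

$$f(2)\ge\lambda/C.\tag{9}$$

The event that $Y<1$ on $[0,1]$ and $-1\le Y(1)\le0$ has probability at least $1/C$, and on it there is no spike by time 1. Condition on such a path, restart at time 1, and lower the boundary to the stated line. The restarted process then faces a straight boundary with slope $-\lambda$ and endpoint $m-Y(1)\in[0,2]$. By (7), its passage density at time 2 is at least $\lambda\mathcal N_{S-v(1)}(2)$. Fatou's lemma applied to (5) gives (9).

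### C.2 Intervals without stimulus

Let $\gamma=(u,b,\vec h)$, with $u$ allowed any real value in this step. When the stimulus is zero, each endpoint $m_i=c_i(T_i)$ is a linear function of $\gamma$, with coefficients that are entire functions of $g$. We first choose spike times $t_0<\dots<t_n$ so that

$$|\gamma|^2\le C\sum_{i=1}^nm_i^2\qquad\text{for all }\gamma\text{ and all }g\in J.\tag{10}$$

If $h$ is absent, two intervals of different lengths suffice.

In general, fix $g$ and $\gamma\ne0$. Any spike train $t_0<\dots<t_n$ can be continued by at most two spikes so that some new endpoint is nonzero. To see this, suppose otherwise, and put $H(t)=\sum_{j\le n}h(t-t_j)$. Continuations by one spike give

$$u+\int_0^Te^{gs}\big(b-H(t_n+s)\big)\,ds=0\qquad\text{for all }T>0.$$

So $u=0$, and $H=b$ almost everywhere after $t_n$. Repeating the argument after a spike at $t_n+1$ gives $H(t)+h(t-t_n-1)=b$ for almost every later $t$. Thus $h=0$ and $b=0$, contradicting $\gamma\ne0$.

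Appending spikes leaves the earlier endpoints unchanged. Finitely many continuations therefore make the map $\gamma\mapsto(m_i)$ injective at any chosen $g$. Do this for one $g$. Some maximal minor is then a nonzero entire function, so injectivity fails at only finitely many points of $J$. Continue the train to remove each of them. Compactness now yields (10).

### C.3 Two intervals with stimulus

Append two intervals of length 2. On both, let $\vec x=(-1,0)$ for $0\le t<1$. For $1\le t<2$, let $\vec x=(0,1)$ on the first interval and $\vec x=(0,1+\psi(t))$ on the second. Here $\psi$ is a step function with $|\psi|\le\frac12$, chosen below so that

$$\varphi(g)=\int_1^2e^{gs}\psi(s)\,ds>0\qquad\text{on }J.$$

Note that $\varphi\le C$. With $q=\int_0^1e^{gs}ds$, the new endpoints are

$$m_{n+1}=\ell_1(\gamma)+q\,(k_1-e^gk_2),\qquad m_{n+2}=\ell_2(\gamma)+q\,(k_1-e^gk_2)-k_2\,\varphi(g).\tag{11}$$

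The $\ell_i$ are linear, with coefficients bounded on $J$, and they equal 1 at $\gamma=(1,0,\vec0)$.

Put $\rho^2=\sum_{i=1}^{n+2}m_i^2$. By (10), $|\gamma|\le C\rho$. Subtracting the equations (11) gives $|k_2|\le C\rho/\varphi$, and the first equation then gives $|k_1|\le C\rho/\varphi$. Consequently $\|a\|_\infty\le C\rho$ on the first $n$ intervals, and $\|a\|_\infty\le C\rho/\varphi$ on the last two. By (8),

$$L(g,\beta)\le C\,\varphi(g)^{-2}\,\rho^{\,n+2}e^{-\rho^2/C}.\tag{12}$$

For a matching lower bound, take $\gamma=(1,0,\vec0)$, $k_2=1/\varphi$ and $k_1=e^g/\varphi$. Then $m_{n+1}=1$ and $m_{n+2}=0$. On each of the last two intervals, $c\ge1$ on $[0,1]$, while on $[1,2]$

$$c(t)-m\ \ge\ \frac1{2\varphi}\int_t^2e^{gs}ds\ \ge\ \frac{e^{-2g}}{2\varphi}\,\big(S-v(t)\big).$$

By (9), each of these intervals contributes at least $1/(C\varphi)$ to the product (3). The first $n$ factors do not involve $\psi$, and Lemma 2 bounds them below on $J$. Together with (12), this proves

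$$\frac1{C\,\varphi(g)^2}\ \le\ \sup_\beta L(g,\beta)\ \le\ \frac C{\varphi(g)^2}.\tag{13}$$

Moreover $|\beta|\le C\rho/\varphi$. So for each fixed $\psi$, (12) shows that $L\to0$ as $|\beta|\to\infty$, uniformly on $J$. Since $L$ is continuous and vanishes at $u=0$, it attains its maximum over each set $\{g\in J_j\}$ at a point with $u>0$.

### C.4 Choosing the waveform

Let $N=2M+1$, and give $\psi$ the values $\psi_0,\dots,\psi_{2M}$ on $N$ consecutive equal steps. With $z=e^{g/N}$,

$$\varphi(g)=\frac{e^g(z-1)}g\sum_{l=0}^{2M}\psi_lz^l.$$

Let $g_j$ be the midpoint of $J_j$ and let $z_j=e^{g_j/N}$. For $0<\varepsilon<1$, define the $\psi_l$ by

$$\sum_l\psi_lz^l=\eta\Big[\prod_{j=1}^M(z-z_j)^2+\sum_{j=1}^M\varepsilon^j\prod_{l\ne j}(z-z_l)^2\Big].$$

Here $\eta>0$ is independent of $\varepsilon$ and small enough that every $|\psi_l|\le\frac12$. Then $\varphi>0$ on $J$, and

- $\varphi\ge\varepsilon^j/C$ throughout $J_j$;
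- $\varphi(g_j)\le C\varepsilon^j$;
- $\varphi\ge1/C$ at both endpoints of $J_j$.

By (13), the maximum of $L$ over $\{g\in J_j\}$ lies between $\varepsilon^{-2j}/C$ and $C\varepsilon^{-2j}$, while $L\le C$ when $g$ is an endpoint of $J_j$. For small $\varepsilon$, these maxima are therefore attained in the interior and are strictly increasing in $j$. $\square$

## Appendix D: Proof of Theorem 3

Take the stimulus constant on each time step, and put $\alpha=e^{-g\Delta}$. After multiplying $U,u,b,k$ by positive continuous functions of $g$, the sampled process satisfies

$$U_0=u,\qquad U_j=\alpha U_{j-1}+b-kx_j+\xi_j,$$

with independent standard normal $\xi_j$. The parameters range over $0<\alpha<1$, $u>0$ and $b,k\in\mathbb R$, and a spike occurs at the first $j\ge1$ with $U_j\le0$. We write $\beta=(u,b,k)$ and extend $L_\Delta$ continuously to $u=0$.

The data consist of three intervals:

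- Interval I lasts one step and has $x_1=15$.
- Interval II lasts five steps and has no stimulus.
- Interval III lasts four steps, and its stimulus is defined by

$$Q(\alpha):=\sum_{j=1}^4x_j\alpha^{4-j}=\tfrac18\big(\alpha-\tfrac78\big)\Big(\big(\alpha-\tfrac12\big)^2+\varepsilon\Big),\qquad0\le\varepsilon\le1.$$

On interval III, expansion gives $x_1=\frac18$ and $\sum|x_j|<\frac45$.

Write $L_\Delta=p_{\rm I}\,p_{\rm II}\,p_{\rm III}$. This is the probability of ten sign constraints on Gaussian variables with variances at most 5. Let $\mu_j$ be the mean of $U_j$ on interval II. The mean on interval I is $\mu_1-15k$, and the first and last means on interval III are $\mu_1-k/8$ and $\mu_4-kQ(\alpha)$. Let $K=[\frac14,\frac34]$, on which $Q\le0$.

*Step 1: $L_\Delta<\frac14$ whenever $\alpha\in K$.* Let $\Phi$ be the standard normal distribution function. If $k\le0$, then $p_{\rm I}\,p_{\rm II}\le\Phi(-\mu_1)\Phi(\mu_1)\le\frac14$. If $k>0$, then $p_{\rm II}\,p_{\rm III}\le\Phi(\mu_4/\sigma)\Phi(-\mu_4/\sigma)\le\frac14$, where $\sigma^2$ is the variance of $U_4$. In either case the remaining factor is less than 1.

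*Step 2: maxima are attained.* Suppose that $\alpha\in K$ and that the means satisfy all ten constraints in their non-strict form. Then $0\le\mu_1\le15k$, so $k\ge0$.

- If $Q(\alpha)<0$, then $0\le\mu_4\le kQ(\alpha)$ forces $k=\mu_4=0$, and hence $\mu_1=0$. Since $\mu_4=\alpha^3\mu_1+(1+\alpha+\alpha^2)b$ and $\mu_1=\alpha u+b$, we get $\beta=0$.
- If $u=0$, each $\mu_j$ with $j\ge1$ is a positive multiple of $b$, so $\mu_1\ge0\ge\mu_5$ forces $b=0$. Then $\mu_1-k/8\ge0$ forces $k=0$, and again $\beta=0$.

One of these two cases applies at every point of each of the sets

$$D_\varepsilon=\{\alpha\in K,\ u\ge0\}\quad\text{with }\varepsilon>0\text{ fixed},$$

$$D'=\big\{\alpha\in K,\ u\ge0,\ 0\le\varepsilon\le1:\ \ \alpha\in\{\tfrac14,\tfrac34\}\text{ or }u=0\big\}.$$

The means are linear in $\beta$. By compactness, on either set some mean therefore violates its constraint by at least a fixed positive multiple of $|\beta|$. So $L_\Delta\to0$ uniformly as $|\beta|\to\infty$, and $L_\Delta$ attains its maximum on each set. By Step 1, both maxima are less than $\frac14$. Call the one on $D'$ $\kappa$; it does not depend on $\varepsilon$.

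*Step 3: two competing values of the leak.* For $\alpha\in\{\frac12,\frac78\}$, let

$$\beta^*=(\alpha^{-1}+\alpha^{-2}+\alpha^{-3}+\alpha^{-4},\,-1,\,1).$$

At $\beta^*$ we have $14\ge\mu_1>\mu_2>\mu_3>1$, $\mu_4=0$ and $\mu_5=-1$. The means thus satisfy eight of the ten constraints with margin at least $\frac15$. The other two, at the fourth steps of intervals II and III, have means $0$ and $-Q(\alpha)$. It follows that

$$L_\Delta(\alpha,\lambda\beta^*)\to\tfrac14\qquad\text{whenever }\lambda\to\infty\text{ and }\lambda Q(\alpha)\to0.$$

At $\alpha=\frac12$ we have $Q=-3\varepsilon/64$. Taking $\lambda=\varepsilon^{-1/2}$ shows that, for small $\varepsilon>0$, the maximum over $D_\varepsilon$ exceeds $\kappa$. It is then attained with $\frac14<\alpha<\frac34$ and $u>0$, so it is a local maximum of $L_\Delta$, and its value is less than $\frac14$.

At $\alpha=\frac78$ we have $Q=0$ for every $\varepsilon$, so $\sup L_\Delta\ge\frac14$. The local maximum is therefore not global. $\square$
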